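# Global convergence of progressive polynomial interpolation for root-finding problems and quasi-analyticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much smoothness is needed to find a bracketed root by polynomial interpolation alone. The method interpolates $f$ at all previous iterates and moves to a zero of the interpolant in the current sign-change interval, with no bisection. For a Denjoy–Carleman class $|f^{(k)}|\le C^{k+1}k!M_k$ with $M$ log-convex and nondecreasing, we prove that the method reaches every positive residual tolerance, for every member with opposite end signs, if and only if the class is quasi-analytic. Each of the other classes contains a function on $[0,1]$ with $f'\ge1$ that equals $2t-1$ on $[0.001,0.999]$, although no iterate enters this interval. For functions that are holomorphic and bounded by 1 within distance $\delta$ of $[0,1]$, the worst-case number of steps to reach the residual $\delta^C$, with $C$ large and fixed, is $\exp(\Theta(1/\delta))$. For an analytic function with a unique root of multiplicity $\mu$, a natural choice of the zero gives convergence with R-order at least $1+1/\mu$. All results assume exact arithmetic.

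**MR Subject Classification:** 65H05, 41A05, 26E10.

**Keywords:** root-finding, progressive interpolation, global convergence, Runge phenomenon, quasi-analytic class, convergence order.

## §1 Introduction

Locating a root in an interval where a function changes sign is a basic task in geometric design and scientific computing. A good method should converge from any such interval and should gain as much as possible from each functional evaluation.

These two aims have mostly been studied separately. The methods in [2, 4] guarantee convergence by combining interpolation of low degree with bisection. The control polygon method in [13] needs no bisection, but requires a spline or polynomial representation. Global convergence for analytic equations is obtained in [16] by a nonstationary iteration with a growing amount of information. On the local side, interpolation at more and more previous points raises the order per evaluation towards 2 [14], and this value cannot be exceeded [5]. The related conjecture of Kung and Traub [11] was recently proved in [8].

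Progressive methods [6, 7, 12, 15] reach the efficiency index 2 by keeping all previous points. Wang, Qian and Chen [15] warn in their Remark 1 that this may cause Runge oscillations. In their Remark 2 they argue for convergence by comparison with progressive polynomial interpolation of a polynomial. This leaves a basic question. Can nodes chosen by the iteration itself sustain a Runge phenomenon forever? Classical interpolation theory [9] treats prescribed nodes, and local convergence theory assumes that the nodes are already near the root.

This paper answers the question for progressive polynomial interpolation, that is, regula falsi with unlimited memory.

1. The method finds a root for all functions of a Denjoy–Carleman class with opposite end signs exactly when the class is quasi-analytic (Theorem 3). Thus it succeeds for analytic functions, however near their singularities lie. It fails for some strictly increasing function in every Gevrey class of order greater than one.
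2. For functions holomorphic within distance $\delta$ of the interval, the delay can be exponential in $1/\delta$, and this is the worst possible order (Theorem 4).
3. For an analytic function with a unique root, and with a natural rule for selecting the zero, the whole sequence converges superlinearly. At a simple root the efficiency index is at least 2 (Theorem 5).

We know of no earlier characterization of this kind. The summation used for the positive results is in the spirit of Bang's treatment of quasi-analytic functions [3], and the local order comes from the usual error recursion [14]. The main new work is the construction of a stagnating iteration in §3 and §4.

## §2 The progressive method and its convergence

### 2.1 Preliminary theory

We work on $[0,1]$. Throughout, $M=(M_k)$ is a positive sequence with
$$1=M_0\le M_1,\qquad M_k^2\le M_{k-1}M_{k+1}.$$
Then $M_k$ and $M_k^{1/k}$ are nondecreasing. The Denjoy–Carleman class $C^M$ consists of the real smooth functions for which there is a constant $C$ with
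$$|f^{(k)}(t)|\le C^{k+1}k!\,M_k,\qquad k\ge0,\quad t\in[0,1].$$
It is an algebra, contains the analytic functions, and is closed under taking primitives. It is *quasi-analytic* if no nonzero member vanishes at a point together with all its derivatives. We use two classical results.

**Theorem 1** (Denjoy–Carleman, see [10, §1.3]). The class $C^M$ is quasi-analytic if and only if
$$\sum_{k\ge1}\frac1{kM_k^{1/k}}=\infty. \tag{1}$$
If the series converges, every nondegenerate subinterval contains the support of a nonzero nonnegative function of $C^M$.

The choice $M_k=1$ gives the analytic functions. The Gevrey classes $M_k=k!^{\,s-1}$, $s>1$, are not quasi-analytic. The class with $M_k=\prod_{j=1}^k\log^s(e+j)$, $s>0$, is quasi-analytic exactly when $s\le1$.

**Theorem 2** (Pólya, see [1]). If $\Pi$ is a monic polynomial of degree $n\ge1$ and $r>0$, the set $\{y\in\mathbb R:|\Pi(y)|\le r^n\}$ has measure at most $4r$.

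**Lemma 1.** For a finite or infinite monotone sequence $u_0,u_1,\dots$,
$$\sum_{k\ge1}\frac1{k(k+1)}\sum_{j<k}|u_k-u_j|\le\sup_k|u_k-u_0|.$$

**Proof.** The inner sum equals $\sum_{i=1}^k i|u_i-u_{i-1}|$. Exchange the summations and use $\sum_{k\ge i}1/(k(k+1))=1/i$. ∎

### 2.2 The idea and the algorithm

Regula falsi keeps an interval with a sign change and interpolates at its two ends. The progressive method also keeps the earlier nodes. Its interpolant has the same signs as $f$ at the two ends, so a next point always exists.

**Algorithm 1.** Progressive polynomial interpolation.

**Input:** A continuous $f$ with $f(0)<0<f(1)$, and a tolerance $\varepsilon\ge0$.

**Output:** A point at which $|f|\le\varepsilon$.

1. **Begin:** Set $t_0=u=0$, $t_1=v=1$ and $n=1$.
2. Let $p_n$ be the polynomial of degree at most $n$ interpolating $f$ at $t_0,\dots,t_n$.
3. Choose a zero $t_{n+1}$ of $p_n$ in the *bracket* $(u,v)$.
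4. If $|f(t_{n+1})|\le\varepsilon$, go to Step 6.
5. Set $u=t_{n+1}$ if $f(t_{n+1})<0$, and $v=t_{n+1}$ otherwise. Increase $n$ by one and go to Step 2.
6. **End:** Output $t_{n+1}$.

Unless stated otherwise, $\varepsilon=0$. We say that the algorithm *finds a root* if $\inf_n|f(t_n)|=0$. This means that it would stop for every positive tolerance.

The nodes where $f<0$ are the *left nodes* $u_0<u_1<\cdots$. Those where $f>0$ are the *right nodes* $v_0>v_1>\cdots$. Put $\alpha=\sup u_k$ and $\beta=\inf v_k$. An infinite iteration finds a root exactly when $\alpha$ or $\beta$ is a root.

For $k\ge1$, let $x_k^*$ be whichever of $u_k$ and $v_k$ is computed first. It is preceded by $k$ nodes on its own side and by at most $k$ on the other. Let $D_k$ be its mean distance to the $k$ earlier nodes on its own side. Applying Lemma 1 to both sides gives
$$\sum_{k\ge1}\frac{D_k}{k+1}\le1. \tag{2}$$

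### 2.3 Discussions on the global convergence

**Theorem 3.**

(1) If $C^M$ is quasi-analytic, Algorithm 1 finds a root for every $f\in C^M$ with $f(0)<0<f(1)$, whichever zeros are chosen in Step 3.

(2) If $C^M$ is not quasi-analytic, there is $f\in C^M$ with $f'\ge1$ on $[0,1]$ and $f(t)=2t-1$ on $[0.001,0.999]$ for which Algorithm 1 never enters $[0.001,0.999]$. Every $p_n$ has exactly one zero in its bracket, so the failure does not depend on Step 3.

**Proof of (1).** Suppose that the iteration is infinite. If $\alpha=\beta$, this point is a root by continuity. Assume $\alpha<\beta$.

Consider the case $x_k^*=u_k$, the other being symmetric. Let $v_0,\dots,v_{r-1}$, $r\le k$, be the earlier right nodes, and put
$$\omega_L(t)=\prod_{j\le k}(t-u_j),\qquad \omega_R(t)=\prod_{j<r}(t-v_j).$$
The interpolant vanishes at $u_k$, so
$$f(u_k)=f[u_0,\dots,u_k,v_0,\dots,v_{r-1}]\;\omega_R(u_k)\prod_{j<k}(u_k-u_j).$$
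The divided difference here equals
$$(f/\omega_R)[u_0,\dots,u_k]+(f/\omega_L)[v_0,\dots,v_{r-1}].$$
On $[0,\alpha]$, the Taylor coefficient of order $j$ of $1/\omega_R$ is at most $(2/(\beta-\alpha))^{r+j}$ in modulus. The analogous bound holds for $1/\omega_L$ on $[\beta,1]$. By Leibniz's rule and the monotonicity of $M$, the divided difference is at most $C_1^kM_k$ in modulus, with $C_1$ independent of $k$. The inequality of arithmetic and geometric means now gives
$$|f(x_k^*)|\le M_k(C_1D_k)^k. \tag{3}$$
Combining Eq. (1) with Eq. (2), we have $\liminf D_kM_k^{1/k}=0$. Hence $\liminf|f(x_k^*)|=0$. ∎

Part (2) is proved in §4.2.

**Remark 1.** For continuous $f$, a failure requires infinitely many nodes on both sides. Suppose that $t_n$ is a left node for all $n>n_0$, so that $\alpha<\beta$ by continuity. With $\omega_n(t)=\prod_{j<n}(t-t_j)$, we have $p_n=p_{n-1}+f(t_n)\omega_n/\omega_n(t_n)$. For $n_0<n\le N$, the ratios $\omega_n(t_{N+1})/\omega_n(t_n)$ have a positive lower bound. The equation $p_N(t_{N+1})=0$ therefore bounds $\sum_{n_0<n\le N}|f(t_n)|$ independently of $N$.

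### 2.4 Discussions on the number of steps and the convergence order

For $0<\delta\le1$, let $\mathcal H_\delta$ consist of the functions that are holomorphic and bounded by 1 on the closed $\delta$-neighbourhood of $[0,1]$, are real on $[0,1]$, and satisfy $f(0)<0<f(1)$.

**Theorem 4.**

(1) For $f\in\mathcal H_\delta$ and $0<\varepsilon<1$, Algorithm 1 stops at a point $t_n$ with
$$n\le2e^{2e/\delta}\Big(3+\log\frac1{\delta\varepsilon}\Big).$$

(2) There are absolute constants $c,C>0$ with the following property. For every sufficiently small $\delta$, some $f\in\mathcal H_\delta$ satisfies $|f(t_n)|>\delta^C$ for all $n\le e^{c/\delta}$.

Both parts hold whichever zeros are chosen in Step 3.

**Proof of (1).** Let $x_k^*=u_k$ as above. Let $\omega$ be the monic polynomial whose zeros are the earlier nodes, and let $\Gamma$ be the boundary of the neighbourhood. Hermite's remainder formula [9] gives
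$$|f(u_k)|\le\frac2\delta\max_{z\in\Gamma}\Big|\frac{\omega(u_k)}{\omega(z)}\Big|.$$
For $z\in\Gamma$ and $j<r$, we have $|z-u_j||z-v_j|\ge\delta(v_j-u_j)/2\ge\delta(v_j-u_k)/2$. Pairing the nodes in this way yields
$$|f(x_k^*)|\le(2/\delta)(2D_k/\delta)^k.$$
Put $k_0=\lceil\log(2/(\delta\varepsilon))\rceil$ and $k_1=\lfloor(k_0+1)e^{2e/\delta}\rfloor$. If the algorithm has not stopped by $t_{2k_1}$, then $D_k>\delta/(2e)$ for $k_0\le k\le k_1$. This contradicts Eq. (2), because $\sum_{k=k_0}^{k_1}1/(k+1)>2e/\delta$. ∎

Part (2) is proved in §4.3.

**Theorem 5.** Let $f$ be analytic on $[0,1]$, with $f(0)<0<f(1)$ and a unique root $t^\star$, of multiplicity $\mu$. In Step 3, choose the zero nearest to an end of the bracket at which $|f|$ is smallest. Then the algorithm either stops at $t^\star$, or there are $C>0$ and $0<q<1$ such that
$$|t_n-t^\star|\le Cq^{(1+1/\mu)^n}.$$

**Proof.** Suppose that the iteration is infinite. By analyticity there is $C_2$ with
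$$|f(t)-p_n(t)|\le C_2^{n+2}\prod_{j\le n}|t-t_j|. \tag{4}$$

Firstly, we show that $t_n\to t^\star$. This is clear if $\alpha=\beta$. Otherwise, by Theorem 3(1) and symmetry, we may assume $\alpha=t^\star<\beta$. Since $D_k\to0$, Eq. (3) gives $f(x_k^*)\to0$. But $f$ is bounded away from zero on $[\beta,1]$, so $x_k^*=u_k$ for large $k$. Thus at least half of the nodes are left nodes from some time on.

By Eq. (4), $p_n(t')\to f(t')>0$ at a fixed point $t'\in(\alpha,\beta)$ close enough to $\alpha$. For large $n$ the rule selects the leftmost zero in the bracket. This zero lies below $t'$, so it is a left node. Hence $t_n\to\alpha$.

Secondly, put $E_n=2C_2\sup_{k\ge n}|t_k-t^\star|$, which decreases to zero. We have $|f(t)|\ge c|t-t^\star|^\mu$ for some $c>0$. Applying Eq. (4) at each $t_k$ with $k\ge n$, we obtain for large $n$
$$E_n^\mu\le R_n,\qquad R_n=C_3\prod_{j<n}E_j,$$
with a constant $C_3$. Then $R_n\to0$ and $R_{n+1}=R_nE_n\le R_n^{1+1/\mu}$, which proves the claim. ∎

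## §3 The construction of a stagnating iteration

### 3.1 The idea and the form of the interpolants

We first construct nodes and values. A function taking these values is produced in §4.

The mechanism is visible in the first steps. Take $f(t)=2t-1$, but subtract a huge number $\eta_0$ at $0$ and add a huge number $\eta_1$ at $1$. Then $t_2$ and $t_3$ nearly coincide at $x=\eta_0/(\eta_0+\eta_1)$. The polynomial $p_3$ is nearly a multiple of $(t-x)^2(t-1+x)$, so $t_4$ is close to $1-x$. The iteration goes on to build clusters at $x$ and $1-x$, and the influence of the end values slowly wears off. Before it is gone, an exponentially small change at one node of each cluster can take over. The two takeovers must be synchronized, and we arrange this with Brouwer's fixed point theorem.

The nodes after $0$ and $1$ come in *runs* of two, alternately left and right, starting on the left. The points $0$ and $1$ and the second nodes of certain runs are called *marks*. The value at a node $x$ is $2x-1$, except that a number $\eta_c>0$ is subtracted at each left mark $c$ and added at each right mark $c$.

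For the current node set $X$, define
$$\Omega(t)=\prod_{x\in X}|t-x|,\qquad W_c=\frac{\eta_c}{\prod_{x\in X\setminus\{c\}}|c-x|},$$
$$P(t)=\Omega(t)\sum_{c\text{ left}}\frac{W_c}{|t-c|},\qquad Q(t)=\Omega(t)\sum_{c\text{ right}}\frac{W_c}{|t-c|}.$$
We call $W_c$ the *weight* of $c$. Let $A$ and $B$ be the total weights of the left and right marks. Adding a node $x$ divides each $W_c$ by $|x-c|$. Hence $P(x)/Q(x)$, computed before $x$ is added, is the updated ratio $A/B$ of these marks.

On the bracket, the Lagrange polynomial of $c$ has the sign $(-1)^j$, where $j$ counts the nodes beyond $c$ on its own side. So the interpolant on the bracket is
$$p=2t-1+\begin{cases}Q-P&\text{between runs},\\ P+Q&\text{in the middle of a left run},\\ -P-Q&\text{in the middle of a right run}.\end{cases} \tag{5}$$
Every statement below about the left side has a mirror image, under $t\mapsto1-t$ and $p\mapsto-p$, which we use without comment.

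**Lemma 2.** Suppose that all nodes lie within $10^{-3}$ of $0$ or $1$, that $\eta_0,\eta_1\ge10^6$, and that the next node is to be a left node. If it starts a run, assume also $A\le B/100$. Then $p$ has exactly one zero in the bracket. This zero is less than $0.1$, and $p$ changes there from negative to positive.

**Proof.** Let there be $l$ left and $r$ right nodes, so $|l-r|\le2$. On $[0.1,0.9]$, the mark $1$ alone gives
$$Q\ge0.099^{2r+2}\cdot10^{3r+3}>90.$$
At the start of a run, $P\le\Omega A/0.099\le Q/9$ for $t\ge0.1$. So in either case $p>0$ on the part of the bracket where $t\ge0.1$. Also $p<0$ at the left end of the bracket.

Now let $t<0.1$. We have $\Omega'/\Omega\ge10l-r/0.899>0$. At the start of a run, both $(2t-1)/\Omega$ and $(Q-P)/\Omega$ increase, so $p/\Omega$ is strictly increasing. In the middle of a run $l\ge2$, and each $\Omega/|t-c|$ has logarithmic derivative at least $10(l-1)-r/0.899>0$. So $p$ is strictly increasing. ∎

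### 3.2 The stages of the iteration

Put $K=200$ and $\rho=e^{-K}/2$. Let $\theta$, $\gamma$ and $1/N_*$ be sufficiently small absolute constants, chosen in this order. In §3, the constants implied by $O(\cdot)$ and $\asymp$ depend only on $K$. Set
$$\kappa=1+\gamma/2,\qquad \sigma=\gamma^{0.9/\gamma}.$$
Take positive numbers $d_i$ and an integer $N_0$ with
$$d_i/\kappa\le d_{i+1}\le d_i,\qquad \sum_{i\ge0}d_i\le\theta^2,\qquad N_0\ge N_*+\log(1/d_0). \tag{6}$$
Define $m_i=4\lfloor\gamma N_i/4\rfloor$ and $N_{i+1}=N_i+m_i$. Then
$$\kappa\le N_{i+1}/N_i\le1+\gamma,\qquad d_i\ge e^{-N_i}.$$
Finally, let $a_0=0$, $b_0=1$, $\eta_1=\gamma^{-N_0}$ and $\eta_0=2d_0\eta_1$.

**Lemma 3.** There is an infinite sequence of nodes, divided into stages $i=0,1,\dots$, where stage $i$ has $m_i$ runs and contains exactly one left mark $a_{i+1}$ and one right mark $b_{i+1}$. The following statements and their mirror images hold.

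(a) Each node is the only zero of the preceding interpolant in its bracket.

(b) Each left node $x$ of stage $i$ satisfies $\rho d_i\le x-a_i\le e^Kd_i$ and $x-a_{i+1}\le\theta e^Kd_i$.

(c) Let $\ell_i$ be the Lagrange polynomial of $a_{i+1}$ for the nodes present at the end of stage $i$. For complex $z$ with $|z-a_{i+1}|\le\sigma^2d_i$,
$$\eta_{a_{i+1}}|\ell_i(z)|\le e^{-10N_i}.$$

**Proof.** We use induction on the stages. In stage $i$, write $a,b,d,m,N$ for $a_i,b_i,d_i,m_i,N_i$. Give left and right points the respective coordinates
$$y(t)=\log\frac{t-a}{d(b-t)},\qquad y(t)=\log\frac{b-t}{d(t-a)}.$$
We assume that the following conditions hold at the start of the stage:
$$A\le12W_a,\qquad B\le12W_b,\qquad A\le25dB, \tag{7}$$
$$\text{the left point with }y=0\text{ lies in the bracket, and there }P\ge1.2\,Q. \tag{8}$$
They hold for $i=0$, where $P=2Q$ at that point. We also assume that both ratios $W_{a_{j+1}}/W_{a_j}$ and $W_{b_{j+1}}/W_{b_j}$ were in $[0.1,e^K]$ at the end of each stage $j<i$.

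**Step 1: the size of the Runge term.** Suppose that the nodes of this stage found so far have $|y|\le2K$, and let $t$ be a left point with $|y(t)|\le2K$. We claim that, for $W=W_a$ or $W=W_b$,
$$\Omega(t)W=\gamma^{-N}e^{O(N)}\prod_x\frac{|t-x|}{d}, \tag{9}$$
where $x$ runs over the left nodes of this stage found so far.

Distances between opposite sides lie in $[1/2,1]$. The two sides of this stage differ by at most two nodes, and $d$, $d_0$ and $t$ are all $e^{O(N)}$. By (b) and the assumption on the weight ratios,
$$W=\gamma^{-N_0}e^{O(N)}\,d^{-\nu}\prod_{j<i}d_j^{-m_j},$$
where $\nu$ is the present number of left nodes in this stage.

For a left node $x$ of stage $j=i-l$, statement (b) gives $t-x\asymp d_{j+1}+\cdots+d_i$, because $\theta$ is small. The last sum lies between $l\kappa^{-l}d_j$ and $ld_j$. Therefore
$$\log\frac{t-x}{d_j}=\log\frac1\gamma+O\big(1+|\log(\gamma l)|+\gamma l\big).$$
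Sum this over the earlier stages, using $\sum_{j<i}m_j=N-N_0$, $m_{i-l}\le\gamma\kappa^{-l}N$ and
$$\sum_{l\ge1}\gamma\kappa^{-l}\big(1+|\log(\gamma l)|+\gamma l\big)=O(1).$$
This proves Eq. (9). Note that $|t-x|/d\asymp|y(t)-y(x)|$ in its product, and that $Q(t)\ge\Omega(t)W_b$.

**Step 2: a perturbed iteration.** We first run the stage without new marks and imitate their effect by parameters. Number the steps $n=1,\dots,2m$. Let $j(n)$ and $j'(n)$ count the left and right steps of the stage after step $n$. Consider the box
$$0\le\tau_n\le0.9\,\theta^{j(n)},\qquad 0\le\tau_n'\le e^K\theta^{j'(n)},\qquad \tau_{2m-1}\ge0.8. \tag{10}$$
At step $n$ we take the zero of Eq. (5), with $W_a$ and $W_b$ multiplied by $1+\tau_n$ and $1+\tau_n'$. These factors act at that step only. They are included in $P,Q$, but not in $A,B,W_a,W_b$. Lemma 2 also covers these enlarged weights.

Number the runs $k=0,\dots,m-1$, so that the even runs are left runs. Let $y_k<y_k'$ be the coordinates of the nodes of run $k$. At its start, put
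$$\zeta_k=\log\frac A{dB}\quad(k\text{ even}),\qquad \zeta_k=\log\frac B{dA}\quad(k\text{ odd}).$$
Eqs. (7) and (8) give $0\le\zeta_0\le4$. They also give $y_0>0$, since $p<0$ at the point in Eq. (8).

All other marks lie outside $[a,b]$, so $A/W_a$ and $B/W_b$ do not increase during the stage. For $k\le m-3$, let $\epsilon_k$ be the decrease of $\log(A/W_a)+\log(B/W_b)$ in run $k$, plus $\tau_n+\tau_n'$ for the first step $n$ of that run. Put $\epsilon_{-1}=\epsilon_{-2}=0$. By Eqs. (7) and (10),
$$\sum_k\epsilon_k\le2\log12+O(\theta^2)\le6. \tag{11}$$

**Step 3: all runs but the last two.** We prove by induction on $k\le m-3$ that run $k$ is well defined, and that $y_k$, $y_k'$ and $\zeta_{k+1}$ have modulus at most $K-1$. We describe a left run.

Lemma 2 applies, because the nodes lie within $e^{2K}\theta^2$ of the ends and $A\le e^KdB$. At the start of the run, $\log(Q(t)/P(t))$ differs from $y(t)-\zeta_k$ by at most 6 for left points $t$ of the bracket. Since $Q>P$ at the zero, $y_k\ge-K-6$. At the point with $y=K+7$ we have $Q\ge eP$, and $Q$ is large by Eq. (9), so $p>0$. Hence $y_k<K+7$. For the second node, testing at $y=K+8$ gives $y_k'<K+8$. So Eq. (9) is available throughout the run.

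Let $x$ be the first node of the run, and put
$$g_k=\log\frac{Q(x)}{P(x)}>0,\qquad g_k'=y_k'-y_k>0.$$
Both are $O(1)$. Adding a left node with coordinate $y$ multiplies $W_b/W_a$ by $de^y$. It follows that
$$|y_k-\zeta_k-g_k|\le\epsilon_k,\qquad |\zeta_{k+1}-(y_k+y_k'-\zeta_k)|\le\epsilon_k,$$
and hence
$$|\zeta_{k+1}-\zeta_k-2g_k-g_k'|\le3\epsilon_k. \tag{12}$$
In particular, $y_k'\le\zeta_{k+1}+4\epsilon_k$ and $\zeta_k\le\zeta_{k+1}+3\epsilon_k$. Put $h_k=\min(g_k,\,y_k-y_{k-2}')$ for $k\ge2$, and $h_k=g_k$ for $k=0,1$. The preceding inequalities give
$$g_k\le h_k+4(\epsilon_{k-2}+\epsilon_{k-1}+\epsilon_k). \tag{13}$$

We now bound the sum of the $h_k+g_k'$. Let $\Pi$ be the monic polynomial whose zeros are the coordinates of the left nodes of this stage found so far. At the first and second node of a left run $k$, Eq. (5) gives $(1-e^{-g_k})Q\le1$ and $Q\le1$, respectively. By Eq. (9), both
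$$g_k\prod_{\tilde y<y_k}(y_k-\tilde y)\qquad\text{and}\qquad\prod_{\tilde y<y_k'}(y_k'-\tilde y)$$
are at most $\gamma^Ne^{O(N)}$, where $\tilde y$ runs over the zeros of $\Pi$.

On $(y_k-h_k,y_k)$, the first expression bounds the product of the factors of $|\Pi|$ with $\tilde y\le y_k$. On $(y_k,y_k')$, the second one does so. Each remaining factor is $O(1)$. Therefore
$$|\Pi|\le\gamma^Ne^{O(N)}\le\gamma^{0.9N}\le\sigma^m\qquad\text{on }(y_k-h_k,y_k').$$
These intervals are disjoint for different left runs, and $\deg\Pi\le m$. Theorem 2, applied on both sides, yields
$$\sum_{k<k_1}(h_k+g_k')\le8\sigma$$
as soon as $k_1\le m-2$ runs have been made. If $k_1\le m/2$, we may use polynomials of degree at most $m/2$, and $\sigma$ improves to $\sigma^2$.

Combine this with Eqs. (12) and (13). For $0\le k_0<k_1$, each of $y_k,y_k',\zeta_{k+1}$ with $k_0\le k<k_1$ differs from $\zeta_{k_0}$ by at most
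$$16\sigma+27\sum_{k_0-2\le k<k_1}\epsilon_k, \tag{14}$$
again with $\sigma^2$ in place of $\sigma$ if $k_1\le m/2$. Taking $k_0=0$ and using Eq. (11) closes the induction.

Let $a'$ and $b'$ be the second nodes of runs $m/2-2$ and $m/2-1$. Put $y^\circ=y(a')>0$. Any older left mark lies at least $\rho d$ to the left of $a$. So each left node multiplies $A/W_a-1$ by at most a constant $q<1$ depending only on $K$. The same holds on the right. With Eq. (10), this gives
$$\epsilon_k=O(q^k+\theta^{m-k-1}).$$
Choose $J$, depending only on $\theta$ and $\gamma$, such that $q^J\le\sigma^2$ and $\sum_{J-2\le k<m-J}\epsilon_k\le\sigma^2$. Since $N_*$ is large, $m$ is much larger than $J$. By Eq. (14), the nodes of run $k$ satisfy
$$|y-y^\circ|=\begin{cases}O(\sigma^2),&J\le k<m/2,\\ O(\sigma),&J\le k<m-J,\\ O(\theta^2),&J\le k<m-2.\end{cases} \tag{15}$$
Moreover, $\zeta_{m-2}=y^\circ+O(\theta^2)$. From run $J$ on, $A/W_a$ and $B/W_b$ are $1+O(\theta^2)$.

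**Step 4: the last two runs.** At the first step of run $m-2$, we have $\tau_n\le0.9\theta$. At the left point with $y=y^\circ+0.95\theta$, this gives $\log(Q/P)\ge\theta/30$. By Eq. (9),
$$Q\ge\gamma^{-N}e^{-O(N)}(\theta/200)^m\ge\gamma^{-N/2}$$
at that point, so $p>0$ there. Testing the second node at $y^\circ+0.96\theta$ in the same way, we obtain
$$y^\circ<y_{m-2}<y_{m-2}'<y^\circ+0.96\theta.$$
Hence $\zeta_{m-1}=y^\circ+O(\theta)$.

At the first step of the last run, $\tau_{2m-1}\ge0.8$. So at the right point with $y=y^\circ+\theta/4$,
$$\log(P/Q)\ge\log1.8-O(\theta)>1/2.$$
The same test, followed by one at $y^\circ+\theta/2$, gives $y_{m-1}'<y^\circ+\theta/2$.

Thus every left node $x$ after $a'$ has $y(x)-y(a')\le\theta$, and likewise on the right. Consequently
$$\frac{x-a'}{x-a}\le\log\frac{x-a}{a'-a}\le y(x)-y(a')\le\theta. \tag{16}$$
At the end of the stage,
$$W_a/W_b=(a'-a)(1+O(\theta)). \tag{17}$$

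**Step 5: the fixed point.** Let $x_1,\dots,x_{2m}$ be the nodes just obtained. Each is the unique sign change of a function that depends continuously on the earlier nodes and the parameters. So the nodes depend continuously on $(\tau,\tau')$. Put
$$s=\frac{de^{y^\circ}}{10\,d_{i+1}}\in[0.1,e^K],$$
$$\tilde\tau_n=0.9\prod_{n<\nu\le2m}\frac{|x_\nu-a'|}{|x_\nu-a|},\qquad \tilde\tau_n'=s\prod_{n<\nu\le2m}\frac{|x_\nu-b'|}{|x_\nu-b|}.$$
We use these formulas for the steps after $a'$ and $b'$, respectively, have been created. For the other steps the values are zero.

A factor from the same side as the mark is at most $\theta$, by Eq. (16). A factor from the opposite side lies in $[0.9,1]$. So $(\tau,\tau')\mapsto(\tilde\tau,\tilde\tau')$ maps the box (10) continuously into itself. By Brouwer's theorem it has a fixed point, which we now use.

Make $a_{i+1}=a'$ and $b_{i+1}=b'$ marks. Choose $\eta_{a'}$ and $\eta_{b'}$ so that, at the end of the stage,
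$$W_{a'}=0.9W_a,\qquad W_{b'}=sW_b.$$
For each step $n$ after the creation of $a'$, the ratio $W_{a'}/W_a$ after that step is exactly $\tau_n$. Hence the contribution of $a'$ to $P(x_n)$ equals the extra contribution produced by the factor $1+\tau_n$. The same holds for $b'$.

So each $x_n$ is a zero of the true interpolant. The new marks multiply the total weights by at most $1+e^K$, so Lemma 2 still applies and proves (a). Statement (b) follows from $|y|\le K$ and Eq. (16).

**Step 6: the remaining claims.** The upper bound in Eq. (9) also holds for complex points within $\sigma^2d$ of $a'$. It remains valid when the factor belonging to $a'$ is omitted on both sides. By Eq. (15), for such $z$,
$$\eta_{a'}|\ell_i(z)|=W_{a'}\prod_{x\ne a'}|z-x|\le\gamma^{-N}e^{O(N)}\sigma^{2(m/2-J-2)}\sigma^{m/2-J}.$$
The total exponent of $\sigma$ is at least $1.4\gamma N$. So the right side is at most $\gamma^{0.26N}e^{O(N)}\le e^{-10N}$, which proves (c).

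Up to factors $1+O(\theta)$, the new total weights are $1.9W_a$ and $(1+s)W_b$. Their ratios to $W_{a'}$ and $W_{b'}$ are therefore at most 12. By Eq. (17), their quotient is at most $19d_{i+1}(1+O(\theta))$. This gives Eq. (7) for stage $i+1$.

Finally, put $\xi=1/(10s)\in(0,1]$. The left point with new coordinate zero lies in the bracket by Eq. (16). Its distance from $a'$ is $\xi(a'-a)(1+O(\theta))$. At this point,
$$\frac PQ=(1+O(\theta))\,\frac{\frac1{1+\xi}+\frac{0.9}\xi}{1+s}\ge(1+O(\theta))\,\frac{0.9+\xi/2}{\xi+0.1}\ge(1+O(\theta))\,\frac{14}{11}.$$
This gives Eq. (8) for stage $i+1$ and completes the induction. ∎

## §4 Extending the data to smooth and analytic functions

### 4.1 The correction terms

We need, for each mark, a small function that carries its perturbation and vanishes at the other nodes. We describe the left marks. For a node $x$ of stage $l$, on either side, define
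$$T_x(z)=\tanh\frac{x-z}{\rho d_l}.$$
If $l\ge j$, Lemma 3(b) and Eq. (6) give $x-a_j\ge\rho(l-j+1)d_l$. For $\operatorname{Re}w\ge1$, both $|\tanh w-1|$ and $\big|\log|\tanh w|\big|$ are at most $3e^{-2\operatorname{Re}w}$. Since $m_l\le\gamma N_je^{l-j}$, we obtain
$$\sum_{l\ge j+L}\ \sum_{x\text{ in stage }l}\big|\log|T_x(z)|\big|\le2\gamma N_je^{-L},\qquad \operatorname{Re}z\le a_j,\quad L\ge0. \tag{18}$$
Also, $|\tanh w|\le1$ whenever $|\operatorname{Im}w|\le1/2$.

With $w_i=(z-a_{i+1})/(\sigma^2d_i)$, define
$$G_i(z)=\eta_{a_{i+1}}\ell_i(z)\,e^{-4N_iw_i^2}\prod_{x\text{ in stages after }i}\frac{T_x(z)}{T_x(a_{i+1})}. \tag{19}$$
The product converges locally uniformly near $[0,\alpha)$, where $\alpha=\lim a_i$. The function $G_i$ equals $\eta_{a_{i+1}}$ at $a_{i+1}$ and vanishes at every other left node.

The degree of $\ell_i$ is at most $4N_i$. By Lemma 3(c) and the maximum principle outside the disc,
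$$\eta_{a_{i+1}}|\ell_i(z)|\le e^{-10N_i}\max(1,|w_i|)^{4N_i}\le e^{-10N_i+2N_i|w_i|^2}.$$
Suppose that
$$|\operatorname{Im}w_i|\le\tfrac12\max(1,|w_i|). \tag{20}$$
Then $\operatorname{Re}w_i^2\ge(|w_i|^2-1)/2$. The denominator in Eq. (19) is at least $e^{-N_i}$, by Eq. (18). Hence
$$|G_i(z)|\le e^{-7N_i}\prod_{x\text{ in stages after }i}|T_x(z)|. \tag{21}$$

### 4.2 The non-quasi-analytic case

**Proof of Theorem 3(2).** Put $k_j=\lceil\kappa^j\rceil$ and $\lambda_j=M_{k_j}^{-1/k_j}$. The sequence $\lambda_j$ is nonincreasing. Since the series in Eq. (1) converges, condensation gives $\sum\lambda_j<\infty$. For a small $c_0>0$, the numbers
$$d_i=c_0\max_{j\le i}\kappa^{j-i}\lambda_j$$
satisfy the first two conditions of Eq. (6), and
$$d_i\ge c_0M_k^{-1/k}\qquad\text{for all }k\ge\kappa^i. \tag{22}$$
Apply Lemma 3 with $N_0$ large, and put $G=\sum_iG_i$.

Let $U_j$ be the complex $c_1d_j$-neighbourhood of $[a_j,a_{j+1}]$, where $c_1>0$ is a small absolute constant. Take $z\in U_j$, so that $\operatorname{Re}z\le a_{j+2}$. If $i\le j$, then $|\operatorname{Im}w_i|\le c_1/\sigma^2\le1/2$. If $i>j$, then $|z-a_{i+1}|\ge(\rho/2-c_1)d_j\ge2|\operatorname{Im}z|$. Thus Eq. (20) holds for all $i$.

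For $i>j$, Eqs. (18) and (21) give $|G_i(z)|\le e^{-6N_i}$.

For $i\le j$, consider first the $m_{j+1}$ left nodes of stage $j+1$. For these, the argument of $T_x(z)$ has real part bounded in terms of $K$, and imaginary part of modulus at most $1/2$. Hence $|T_x(z)|\le q_1<1$, with $q_1$ depending only on $K$. By Eq. (18), there is an absolute $L$ such that the stages $l\ge j+2+L$ contribute at most $q_1^{-m_{j+1}/2}$ to the product. If $c_1$ is small in terms of $L$, all other factors have modulus at most 1. So $|G_i(z)|\le e^{-7N_i}q_1^{m_{j+1}/2}$.

Summing over $i$, we find an absolute $c_2\in(0,1)$ such that $G$ is holomorphic on $U_j$ and bounded there by $e^{-c_2N_j}$. Cauchy's estimate gives
$$|G^{(k)}(t)|\le k!\,(c_1d_j)^{-k}e^{-c_2N_j},\qquad t\in[a_j,a_{j+1}]. \tag{23}$$
Recall that $d_j\ge d_0\kappa^{-j}$ and $N_j\ge N_0\kappa^j$. So all derivatives of $G$ tend to zero at $\alpha$, and $G$ extends smoothly by zero on $[\alpha,1]$. For $N_0$ large, we also have $|G'|\le1/2$ everywhere.

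Given $k\ge1$, choose $i$ with $\kappa^i\le k<\kappa^{i+1}$. Then $d_j\ge d_i\min(1,\kappa^{i-j})$ and $\kappa^{j-i}\le\kappa N_j/k$. By Eq. (22), for every $j$,
$$d_j^{-k}e^{-c_2N_j}\le c_0^{-k}M_k\max\big(1,(\kappa N_j/k)^k\big)e^{-c_2N_j}\le\Big(\frac\kappa{c_0c_2}\Big)^kM_k.$$
Together with Eq. (23), this proves $G\in C^M$. Let $\tilde G$ be the corresponding function for the right marks.

By Theorem 1, there is a nonincreasing $\chi\in C^M$ with $\chi(0)=1$ and $\chi=0$ on $[\rho d_0,1]$. Define
$$f(t)=2t-1-G(t)+\tilde G(t)-\eta_0\chi(t)+\eta_1\chi(1-t).$$
Then $f\in C^M$ and $f'\ge1$. The function takes the prescribed value at every node, and equals $2t-1$ on $[\alpha,\beta]$. By Lemma 3(a), Algorithm 1 generates exactly these nodes. By Lemma 3(b), $\alpha\le e^K\theta^2<0.001$, and likewise $\beta>0.999$. ∎

### 4.3 The analytic case

**Proof of Theorem 4(2).** Put $d=2\delta/\sigma^2$ and $I=\lfloor\theta^2/(2d)\rfloor$. Take $d_i=d$ for $i<I$ and $d_i=d_{i-1}/\kappa$ afterwards, with $N_0=\lceil N_*+\log(1/d)\rceil$. For small $\delta$, Eq. (6) holds.

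Apply Lemma 3 and retain only the stages $i<I$. Restrict the products in Eq. (19) to these stages, so that they are finite. Now $G_i$ vanishes at every retained node other than $a_{i+1}$, on both sides.

In the strip $|\operatorname{Im}z|\le\delta$, Eq. (20) holds and every $T_x$ is holomorphic with $|T_x|\le1$. So $|G_i|\le e^{-7N_i}$ there. For the mark $0$, use
$$H(z)=\eta_0(1-z)\prod_x\frac{T_x(z)}{T_x(0)},$$
where $x$ runs over the nodes of the retained stages. By Eq. (18), $|H|\le2\eta_0e^{N_0}$ on the $\delta$-neighbourhood of $[0,1]$. With mirror images denoted by tildes, the function
$$F(z)=2z-1-H(z)+\tilde H(z)-\sum_{i<I}\big(G_i(z)-\tilde G_i(z)\big)$$
takes the prescribed values at all retained nodes. Since $N_0=O(\log(1/\delta))$, it is bounded on that neighbourhood by $\delta^{-C}/2$, for an absolute $C$.

Thus $f=2\delta^CF$ belongs to $\mathcal H_\delta$ and generates the same nodes. At each of them $|F|>1/2$, so $|f|>\delta^C$. Their number is at least $2N_0(\kappa^I-1)$, which exceeds $e^{c/\delta}+1$ for a suitable absolute $c>0$ and all small $\delta$. ∎

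## §5 Qualitative comparisons among different methods

Table 1 lists what is guaranteed, in exact arithmetic, from an interval with opposite end signs.

**Table 1.** Comparisons on global convergence.

| Method | Points interpolated | Bisection | A root is found for |
|---|---|---|---|
| Regula falsi | 2 | no | all continuous functions |
| Hybrid methods [2, 4] | at most 4 | yes | all continuous functions |
| Algorithm 1 | all | no | all of $C^M$ if and only if Eq. (1) holds |
| Linear numerator [7, 12] | all | no | not all of $C^M$ if Eq. (1) fails |

The last row concerns the rational interpolant whose numerator is linear. With $h=-1/f$, its zero is given by the explicit formula
$$t_{n+1}=t_n+\frac{h[t_0,\dots,t_{n-1}]}{h[t_0,\dots,t_n]}. \tag{24}$$
For this formula a counterexample is much easier, if monotonicity is not required.

**Example 1.** Let $C^M$ be non-quasi-analytic. Take $t_0=0$ and $t_1=1$. Choose $0.01=t_2<t_4<\cdots<0.02$ and $1>t_3>t_5>\cdots>0.999$. Define the Newton series
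$$h(z)=\sum_{k\ge0}\prod_{j<k}\frac{z-t_j}{t_{j+2}-t_{j+1}}.$$
Near $[0,1]$, the product of two consecutive factors has modulus at most $0.27$. So $h$ is analytic there, and its divided differences satisfy Eq. (24). Summing the terms with $k\ge2$ gives
$$|h(t)-1+t/0.99|\le3t(1-t),\qquad t\in[0,1].$$
Hence $h>0$ on $[0,0.02]$ and $h<0$ on $[0.999,1]$.

Take a cutoff $\psi\in C^M$ with $0\le\psi\le1$ that equals 1 on these two intervals and is supported in a sufficiently small neighbourhood of them. Then
$$f=-\psi/h+(1-\psi)(2t-1)$$
lies in $C^M$, and its only root is the simple root $1/2$. Eq. (24) generates the points $t_n$. Each lies in the current bracket, yet the sequence has no root as a limit point.

## §6 Discussions and conclusions

For progressive polynomial interpolation, the exact condition for global convergence on a Denjoy–Carleman class is quasi-analyticity. For analytic functions, the Runge phenomenon can delay the iteration by a number of steps exponential in $1/\delta$, but cannot prevent it from finding a root. For infinitely differentiable functions it can persist forever, even when the function is strictly increasing and linear near its root. A convergence guarantee for all smooth functions therefore needs an additional safeguard.

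Several questions remain. The reparameterization in [15] changes at each step, and our theorems do not give its threshold. We have also not decided whether Eq. (24), with bisection used only when its point leaves the bracket, finds a root of every analytic function with opposite end signs. Finally, the functions in §4 are finely tuned, and it is open whether Algorithm 1 finds a root for a generic smooth function.
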